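# Reducing an Undirected Consensus Network behind a Cutset: Near-Linear Size for Planar and Minor-Free Graphs at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The part of an undirected consensus network behind a cutset of $q$ nodes is replaced by another undirected consensus network. It is shown that $q\,(\rho\,\epsilon^{-1}\log(qk_f))^{O(\epsilon^{-3})}$ nodes and edges suffice to preserve the admittance at the cutset within a factor $1\pm\epsilon$, at every real frequency $s\ge 1/k_f$. Here $k_f$ is the time horizon, and $\rho\le q$ measures the edge density of graph minors rooted at the cutset. The bound does not depend on the original size or weights. At fixed accuracy it is nearly linear in $q$ for planar graphs and graphs excluding a fixed minor, and polynomial for all graphs. When all self-weights are at least $1/2$, impulse responses and controllability-Gramian submatrices are also approximated, with errors measured against collocated responses. A lower bound shows that, for large $\rho$, the exponent of $\rho$ must grow almost linearly in $1/\epsilon$.

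## 1 Introduction

Large consensus networks are usually actuated and measured at a few nodes. Roy and Xue [1] studied the Gramian submatrices that govern such problems, and bounded them in terms of cutsets of the network's graph. They suggested that diffusive networks might be reduced in a way that keeps contiguous parts of the graph, and left this for future work.

We study a precise form of that question. Keep one part of an undirected network, and replace everything behind a cutset by another undirected consensus network. How large must the replacement be if the retained part is to behave almost as before?

Kron reduction solves the static problem with no hidden nodes [2,3], but it discards the inertia of the eliminated nodes. Balancing and projection methods give small dynamical models, which generally have signed weights [4,5]. Clustering keeps the network form, with errors that depend on the network and the partition [4]. Recent work also addresses interface-preserving reduction [6] and the size of exact reversible models [7]. Planar graphs have small approximate replacements for cuts [8] and distances [9]. We know of no published counterpart for consensus dynamics with arbitrary weights.

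The contributions of this study are:

1. a size bound that depends only on the cutset size, a minor density, the accuracy and the logarithm of the horizon (Theorem 2);
2. resulting error bounds for impulse responses and Gramian submatrices, when self-weights are at least $1/2$ (Theorem 3);
3. a lower bound showing that no power of the cutset size independent of the accuracy suffices for general graphs (Theorem 4).

The construction labels each hidden node by a few sampled exits of a random walk, in the spirit of Maurey's empirical method [10]. The number of labels needed is controlled by a Shtarkov sum [11]. The main graph-theoretic step bounds this sum by combining a maximal inequality with Clarkson–Shor sampling [12]. We also use leverage sampling [13], and an average over windows resembling Baker's shifting [14].

These are existence results with large constants. The replacement need not be planar, and directed networks are not covered.

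Section 2 gives the model, and Section 3 expresses the admittance through random walks. Section 4 contains the main results, and Section 5 gives an example.

## 2 Model

Let $G=[g_{uv}]$ be a symmetric nonnegative matrix, with loops allowed. Its row sums $d_u>0$ are the *degrees*, and $D=\mathrm{diag}(d_u)$. The network evolves as
$$\mathbf x[k+1]=A\mathbf x[k]+B\mathbf u[k],\qquad A=D^{-1}G,$$
where the columns of $B$ indicate a set $\mathcal S$ of source nodes. For a target set $\mathcal T$, let $W(\mathcal T,k_f)$ be the corresponding principal submatrix of $\sum_{k<k_f}A^kBB^\top(A^k)^\top$.

The nodes are divided into a *retained* set $\mathcal R\supseteq\mathcal S\cup\mathcal T$ and a *hidden* set $\mathcal V$. A cutset $\mathcal C\subseteq\mathcal R$ contains every retained neighbor of $\mathcal V$. Its $q$ members are the *terminals*.

A *subnetwork* is any system of symmetric nonnegative weights on the terminals and some hidden nodes, in which every hidden node has a path to a terminal. The edges meeting $\mathcal V$ form one. Within a subnetwork, degrees count only its own edges.

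The *density* $\rho$ of a subnetwork is defined as follows. Contract disjoint connected node sets, each containing a terminal, and delete all other nodes. Then $\rho$ is the largest ratio of edges to vertices among the resulting simple graphs, or $1$ if that is larger. Always $\rho\le q$. Planar graphs have $\rho\le3$, and graphs with no $K_h$ minor have $\rho=O(h\sqrt{\log h})$ [16].

Throughout, $q,k_f\ge2$ and $0<\epsilon\le1/2$. The symbol $\log$ has base 2, and $O(\cdot)$ and $\lesssim$ hide absolute constants.

## 3 Preliminaries: Admittance and Excursions

Give the terminals of a subnetwork values $f$ and its hidden nodes values $x$. Let $\mathcal E(f,x)$ be the sum over edges of the weight times the squared difference of the end values. The *admittance* is defined for $s\ge0$ by
$$f^\top Y(s)f=\min_x\Big\{\mathcal E(f,x)+s\sum_{v\in\mathcal V}d_vx_v^2\Big\}.\tag{1}$$
The matrix $Y(0)$ is the Kron-reduced Laplacian. Admittances add when subnetworks are joined in parallel at the terminals. Loops at terminals do not affect them.

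**Definition 1.** A subnetwork with admittance $Y'$ is an *$\epsilon$-replacement* of one with admittance $Y$ if their terminal degrees agree and
$$(1-\epsilon)Y(s)\preceq Y'(s)\preceq(1+\epsilon)Y(s)\qquad\text{for all }s\ge1/k_f.\tag{2}$$

Consider the random walk with transition probabilities $g_{uv}/d_u$, started at a hidden node $v$. It first reaches $\mathcal C$ after $\tau\ge1$ steps, at a terminal $b$. Write $h_v$ for the law of $b$. For a terminal $a$, let $h_a$ be the point mass at $a$.

An *excursion* is a walk $\gamma=(a,v_1,\dots,v_T,b)$ with terminal ends and $T\ge0$ hidden nodes between them. Its *length* is $T$, and its weight is
$$\omega(\gamma)=\frac{g_{av_1}g_{v_1v_2}\cdots g_{v_Tb}}{d_{v_1}\cdots d_{v_T}}.$$
Let $\nu_T(a,b)$ be the total weight of excursions with the given length and ends. In sums over $\gamma$, the symbols $a,b,T$ refer to $\gamma$.

Put $w=1/(1+s)$ and
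$$e_T=\tfrac12(f_a^2+f_b^2)-w^Tf_af_b=\tfrac12w^T(f_a-f_b)^2+\tfrac12(1-w^T)(f_a^2+f_b^2).$$
We have $w^T\le1/(1+sT)$, and for $1\le t\le T$,
$$(f_a-f_b)^2\le4e_T,\qquad(1-w^T)(f_a^2+f_b^2)\le2e_T,\qquad|e_t-e_T|\le(1-t/T)e_T.\tag{3}$$
The last inequality uses the concavity of $t\mapsto1-w^t$.

Finally, let $\Sigma$ consist of the frequencies $(1+\epsilon)^j/k_f$, $j\ge0$, up to the first one exceeding $1/\epsilon$.

**Lemma 1.** *Every subnetwork has the following properties.*

1. *The minimizer in (1) is $x_v=\mathbb E_v[w^\tau f_b]$. Also $Y(s)=D_{\mathcal C}-\sum_Tw^T\nu_T$, and $f^\top Y(s)f=\sum_\gamma\omega(\gamma)e_T$.*
2. *Let two independent walks from $v$ have exit data $(\tau',a)$ and $(\tau,b)$. For every $\phi\ge0$,*
$$\sum_vd_v\,\mathbb E_v\phi(\tau',a,\tau,b)=\sum_\gamma\omega(\gamma)\sum_{l=1}^T\phi(l,a,T-l+1,b).\tag{4}$$
*In particular,*
$$s\sum_vd_v\,\mathbb E_v[w^\tau f_b^2]\le f^\top Y(s)f.\tag{5}$$
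3. *Put $P=D_{\mathcal V}^{-1/2}G_{\mathcal{VV}}D_{\mathcal V}^{-1/2}$ and $F=D_{\mathcal V}^{-1/2}G_{\mathcal{VC}}$. Then $\nu_T=F^\top P^{T-1}F$ for $T\ge1$. Conversely, let $P,F$ be nonnegative, with $P$ symmetric, $\|P\|<1$, and $\psi=(I-P)^{-1}F\mathbf 1$ positive. Then $(P,F)$ arises from a subnetwork with $\nu_0=0$ and $h_v(a)=[(I-P)^{-1}F]_{va}/\psi_v$.*
4. *If the inequalities in (2) hold on $\Sigma$ with error $O(\epsilon)$, they hold for all $s\ge1/k_f$ with error $O(\epsilon)$.*

*Proof of Item 1:* The minimizer solves $(1+s)d_vx_v=\sum_ug_{vu}x_u$, with $x=f$ on $\mathcal C$. Iterating gives the first two formulas. The third follows because $\nu_T$ is symmetric and the excursions from $a$ have total weight $d_a$.

*Proof of Item 2:* Cutting an excursion at $v_l$ gives two walks from $v_l$. The product of their probabilities is $\omega(\gamma)/d_{v_l}$, which proves (4). Since $s\sum_{l=1}^Tw^l=1-w^T$, inequality (5) follows from (3) and symmetry.

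*Proof of Item 3:* The first claim is a matrix product. For the converse, take $g_{uv}=\psi_uP_{uv}\psi_v$ and $g_{va}=\psi_vF_{va}$. Then $d_v=\psi_v^2$.

*Proof of Item 4:* By (1), $Y(s)\preceq Y(s')\preceq(s'/s)Y(s)$ for $s'\ge s$. Beyond the last grid point, each $e_T$ varies by a factor $1+O(\epsilon)$. The same holds for $Y'$. ∎

## 4 Main Results

We first bound the variety of the exit laws $h_v$, as measured by
$$Z_r=\sum_{b_1,\dots,b_r\in\mathcal C}\ \max_{v\in\mathcal V}\ h_v(b_1)\cdots h_v(b_r).$$
The trivial bound is $q^r$.

**Theorem 1.** *A subnetwork of density $\rho$ satisfies $Z_r\le q\,\big(O(\rho r\log^2q)\big)^r$ for every $r\ge1$.*

*Proof.* Let $j_0=\lfloor r\log q\rfloor$. A *mark* is a pair $p=(a,j)$ with $a\in\mathcal C$ and $0\le j\le j_0$. Its weight and region are
$$m(p)=2^{-j},\qquad R_p=\{u\in\mathcal C\cup\mathcal V:h_u(a)\ge2^{-j-2}\}.$$
A hidden node $v$ *sees* $p$ if $2^{-j-1}<h_v(a)\le2^{-j}$. Two distinct marks are *adjacent* if some node sees both. Adjacent marks have different terminals.

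*Step 1: paths that meet few regions.* We claim that if $v$ sees $p=(a,j)$, then some walk from $v$ to $a$ stays in $R_p$ and meets regions of total weight at most $\Theta=O(r\log^2q)$.

For a walk, put $S=\sum_b\max_uh_u(b)$, where $u$ ranges over its nodes. The regions it meets have total weight at most $8S$.

Along the random walk, each $h_u(b)$ is a martingale in $[0,1]$. From any starting node $v'$, Doob's maximal inequality gives
$$\mathbb E S\le\sum_b\int_0^1\min\{1,h_{v'}(b)/\lambda\}\,d\lambda=\sum_bh_{v'}(b)\Big(1+\ln\frac1{h_{v'}(b)}\Big)\le H:=1+\ln q.$$
Cut the random walk into pieces, ending a piece when its own value of $S$ first exceeds $2H$. One step raises $S$ by at most 1, so each piece has $S\le2H+1$. Each piece is completed with conditional probability at most $1/2$. Hence
$$\mathbb P\{S>(j_0+2)(2H+1)\}\le2^{-j_0-2}.$$

The probability of leaving $R_p$ and later exiting at $a$ is at most $2^{-j-2}$. So the walk from $v$ stays in $R_p$ and exits at $a$ with probability greater than $2^{-j-2}$. This proves the claim with $\Theta=8(j_0+2)(2H+1)$.

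*Step 2: a random minor.* Let $X$ be a nonempty set of marks. For each adjacent pair in $X$, fix a node that sees both marks, and the two walks given by Step 1.

Select each $p\in X$ independently with probability $m(p)/(4\Theta)$. Call an adjacent pair *clean* if both marks are selected and no other selected region meets its two walks. The pair $\{p,p'\}$ is clean with probability at least $m(p)m(p')/(32\Theta^2)$.

For each clean pair $\{p,p'\}$, assign the walk in $R_{p'}$ to $p'$. Follow the other walk backward from its terminal, and assign to $p$ the part before it first meets the walk of $p'$. The two assigned sets are nonempty, connected, disjoint and joined by an edge.

Let $U_p$ be the union of all sets assigned to $p$. If nonempty, it is connected, lies in $R_p$, and contains the terminal of $p$. Suppose a node lay in $U_p\cap U_{p'}$ with $p\ne p'$. It would lie in both selected regions, so both assignments would come from the clean pair $\{p,p'\}$. That is impossible.

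The clean pairs are therefore edges of a minor of the kind that defines $\rho$. Their number is at most $\rho$ times the number of selected marks. Taking expectations,
$$\sum_{\{p,p'\}\subseteq X\text{ adjacent}}m(p)m(p')\le8\rho\Theta\sum_{p\in X}m(p).$$
So some $p\in X$ has neighbors in $X$ of total weight at most $16\rho\Theta$.

*Step 3: counting.* Repeatedly removing such a mark orders the marks so that the later neighbors of each have total weight at most $16\rho\Theta$.

Terms of $Z_r$ not exceeding $q^{-r}$ contribute at most 1. For any other term, a maximizing node sees marks $(b_1,j_1),\dots,(b_r,j_r)$. These are pairwise equal or adjacent, and the product of their weights bounds the term. All marks together weigh at most $2q$. Summing over the earliest mark and its position gives
$$Z_r\le1+2qr(1+16\rho\Theta)^{r-1}.\qquad∎$$

The next lemma turns a bound on $Z_r$ into a small subnetwork. The result is accurate for excursions whose lengths lie well inside a window $[t_0,2^Lt_0]$.

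**Lemma 2.** *Let $\epsilon=1/L$ with $L$ an integer, let $r=L^3$, and let $t_0>0$. For every subnetwork with $\nu_0=0$, there is a subnetwork with the same terminal degrees and at most $(Z_r+q)(L\log(qk_f))^{O(r)}$ hidden nodes such that, for all $f$ and all $s\in\Sigma$,*
$$|f^\top(Y'(s)-Y(s))f|\lesssim\sum_\gamma\omega(\gamma)e_T\Big(\epsilon+\min\{1,t_0/T\}+\frac T{2^Lt_0}\Big).\tag{6}$$

*Proof. Step 1: construction.* Put $\Lambda_v=L\,\mathbb E_v[1/(\tau+t_0)]$. Attach a copy of each hidden node $v$ to $v$, with weight $d_v\Lambda_v$. Eliminate the original hidden nodes by Kron reduction. This gives nonnegative loopless weights $\tilde G$ on the terminals and copies, with energy
$$\tilde{\mathcal E}(f,z)=\min_x\Big\{\mathcal E(f,x)+\sum_vd_v\Lambda_v(x_v-z_v)^2\Big\}.$$
A degree of $\tilde G$ is the energy of an indicator. Testing $x=0$ and $x=\mathbf e_v$ gives $\tilde d_v\le\min\{d_v\Lambda_v,d_v\}$. Testing $x=0$ gives $\tilde d_a\le d_a$ for terminals.

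Let $K(v,y)$ be any stochastic matrix from hidden nodes to a set of *labels*, extended by the identity on terminals. Form the weights $K^\top\tilde GK$. Add loops to raise the degree of label $y$ to $\sum_vd_vK(v,y)$, and that of terminal $a$ to $d_a$. After unused labels are deleted, this is the new subnetwork.

For values $z_y$ on the labels, let $\bar z_v$ and $\mathrm{var}_v$ be their mean and variance under $K(v,\cdot)$. The objective (1) of the new subnetwork equals
$$\tilde{\mathcal E}(f,\bar z)+\sum_v\tilde d_v\,\mathrm{var}_v+s\sum_vd_v(\bar z_v^2+\mathrm{var}_v).\tag{7}$$
From now on, $x$ denotes the minimizer for the original subnetwork.

*Step 2: lower bound, for every $K$.* Drop the variances in (7). For any numbers $x'_v$ and $\bar z_v$, completing squares gives
$$\Lambda_v(x'_v-\bar z_v)^2+s\bar z_v^2\ge2sx_vx'_v-sx_v^2-s^2x_v^2/\Lambda_v.$$
Also bound the convex function $\mathcal E(f,x')$ below by its tangent at $x$. The terms linear in $x'-x$ cancel, because $x$ minimizes (1). Hence
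$$f^\top Y'(s)f\ge f^\top Y(s)f-\sum_vd_vs^2x_v^2/\Lambda_v.$$

Suppose $s\le s_0:=1/t_0$. Then $sw^\tau\le1/(\tau+t_0)$, so Cauchy–Schwarz gives $sx_v^2\le\epsilon\Lambda_v\mathbb E_v[w^\tau f_b^2]$. By (5), $Y'(s)\succeq(1-\epsilon)Y(s)$.

For $s>s_0$, use $Y'(s)\succeq Y'(s_0)\succeq(1-\epsilon)Y(s_0)$. With $w_0=1/(1+s_0)$, moving from $s$ to $s_0$ changes $e_T$ by
$$|f_af_b|(w_0^T-w^T)\le|f_af_b|\,w_0^T(1-w^T)\le\min\{1,t_0/T\}\,e_T.$$
This proves the lower half of (6).

*Step 3: upper bound, for a sampled $K$.* Use $x$ as a test vector in $\tilde{\mathcal E}(f,\bar z)$. Use also $\tilde d_v\le d_v\Lambda_v$ and $z^2\le(1+\epsilon)x^2+2L(z-x)^2$. With $\mu_v=d_v(\Lambda_v+2Ls)$, formula (7) gives
$$f^\top Y'(s)f\le(1+\epsilon)f^\top Y(s)f+\sum_{v,y}\mu_vK(v,y)(z_y-x_v)^2\tag{8}$$
for every choice of $z$.

If $\tau\le rk_f$, round it up to a power $\hat\tau$ of $1+1/r$. Otherwise set $\hat\tau=\infty$. There are $n_0=O(r\log(rk_f))$ possible values. For $s\ge1/k_f$,
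$$0\le w^\tau-w^{\hat\tau}\le\min\{w^\tau,(1-w^\tau)/r\}.$$
For finite $\hat\tau$ this follows from $w^\tau(1-w^{\tau/r})\le r^{-1}w^\tau\ln w^{-\tau}$. Otherwise it follows from $w^\tau\le1/(1+r)$.

A label is a list $y=((b_1,\hat\tau_1),\dots,(b_r,\hat\tau_r))$. Let $K_0(v,\cdot)$ be its law for $r$ independent walks from $v$. Set
$$z_y=\frac1r\sum_iw^{\hat\tau_i}f_{b_i},\qquad\sigma_v=\mathbb E_v[w^\tau f_b^2]-x_v^2.$$
Separating the sampling error from the rounding error,
$$\sum_yK_0(v,y)(z_y-x_v)^2\le\frac2r\mathrm{Var}_v(w^\tau f_b)+\frac2r\mathbb E_v[w^\tau(1-w^\tau)f_b^2]=\frac{2\sigma_v}r.\tag{9}$$
If instead a single sample is repeated $r$ times, the mean squared error is at most $2\sigma_v$.

For every real $c$ we have $\sigma_v\le\mathbb E_v[w^\tau(f_b-c)^2+(1-w^\tau)c^2]$. Compute $\Lambda_v$ with a second independent walk, and take $c=f_a$, where $a$ is that walk's exit. On the excursion formed by the two walks, (3) bounds the integrand by $6e_T$. So (4) gives
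$$\sum_vd_v\Lambda_v\sigma_v\le6L\sum_\gamma\omega(\gamma)e_T\ln(1+T/t_0)\le6L\sum_\gamma\omega(\gamma)e_T\Big(L+\frac T{2^Lt_0}\Big).$$
Combining this with (5) and $r=L^3$,
$$Q:=\frac1r\sum_v\mu_v\sigma_v\lesssim\epsilon\sum_\gamma\omega(\gamma)e_T\Big(1+\frac T{2^Lt_0}\Big).\tag{10}$$
It remains to find a $K$ with few labels for which the last sum in (8) is $O(Q)$.

*Step 4: discarding labels.* Regard $Q$ and $Q_y=\sum_v\mu_vK_0(v,y)(z_y-x_v)^2$ as positive semidefinite forms in $f$, depending on $s$. By (9), $\sum_yQ_y\preceq2Q$. Let $M$ be a large constant times $\log(qr|\Sigma|)$. Keep each label independently with probability
$$p_y=\min\Big\{1,\ M\max_vK_0(v,y)+M\sum_{s\in\Sigma}\mathrm{tr}(Q^+Q_y)\Big\},$$
where $Q^+$ is the pseudoinverse. Put $\xi_y=1/p_y$ for kept labels, and $\xi_y=0$ otherwise.

Since $K_0(v,y)\le\prod_ih_v(b_i)$, the expected number of kept labels is at most $M(n_0^rZ_r+2q|\Sigma|)$. With probability at least $3/4$, the number is at most four times this bound.

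We use the matrix Chernoff bound [17] in the following form. Suppose independent positive semidefinite $q\times q$ matrices have norm at most $1/M$, and their expected sum has norm at most 2. Then their sum has norm at least 12 with probability at most $q2^{-12M}$. Apply this to the forms $\xi_yQ_y$ with $p_y<1$, normalized by $Q$. With probability at least $3/4$, we get $\sum_y\xi_yQ_y\preceq14Q$ for all $s\in\Sigma$.

Call $v$ *covered* if $\sum_y\xi_yK_0(v,y)\ge1/2$. This sum has mean 1, and its nonconstant terms are at most $1/M$. By the scalar Chernoff bound, $v$ is uncovered with probability at most $e^{-M/8}$. Therefore
$$\mathbb E\sum_{s\in\Sigma}\mathrm{tr}\Big(Q^+\sum_{v\text{ uncovered}}2\mu_v\sigma_v\Big)\le2qr|\Sigma|e^{-M/8}\le\tfrac14.$$
With probability at least $3/4$, the inner sum is thus $\preceq Q$ for all $s\in\Sigma$.

Fix an outcome with all three properties. For covered $v$, let $K(v,y)$ be proportional to $\xi_yK_0(v,y)$. For uncovered $v$, repeat a single sample $r$ times, which needs at most $qn_0$ further labels. The last sum in (8) is then at most $29Q$, and (10) completes the proof. ∎

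One window covering the whole horizon would put $\log k_f$ in the exponent. The main theorem avoids this by splitting the subnetwork into parallel parts, one for each window.

**Theorem 2.** *Every subnetwork with $q$ terminals and density $\rho$ has an $\epsilon$-replacement with at most*
$$q\,\big(\rho\,\epsilon^{-1}\log(qk_f)\big)^{O(\epsilon^{-3})}$$
*nodes and edges. For fixed $\epsilon$, this size is:*

1. *$q\,(\log(qk_f))^{O(1)}$ for planar graphs, and for graphs excluding a fixed minor;*
2. *$(q\log k_f)^{O(1)}$ for all graphs.*

*The exponents in Items 1 and 2 depend on $\epsilon$, and in Item 1 also on the excluded minor.*

*Proof.* It suffices to take $\epsilon=1/L$ and obtain error $O(\epsilon)$ on $\Sigma$.

*Step 1: the windows.* Let $(P,F)$ be as in Lemma 1. Put $J=\lceil\log(Lk_f)\rceil$ and $\theta=1/(J+1)$. For $-L\le i\le J$, define
$$u_i=\lfloor2^i\rfloor,\quad\beta_i=e^{-2^{-i-L}},\quad P_i=\beta_iP,\quad F_i=\sqrt{\epsilon\beta_i}\,\big(\theta I+(1-\theta)P_i^{u_i}\big)F.$$
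Lemma 1 realizes $(P_i,F_i)$ as a subnetwork $\mathcal N_i$.

The graph of $\mathcal N_i$ may be dense, but its exit laws are controlled. Let $N=(I-P_i)^{-1}F$. Entrywise,
$$\theta N\le(\theta I+(1-\theta)P_i^{u_i})N\le N.$$
So the exit probabilities of $\mathcal N_i$ are at most $1/\theta$ times those of the subnetwork realizing $(P_i,F)$. The latter lives on a subgraph of the original graph. By Theorem 1,
$$Z_r(\mathcal N_i)\le q\,\big(O(\rho rJ\log^2q)\big)^r.\tag{11}$$

*Step 2: how the windows share an excursion.* Let $X_i$ be $u_i$ times a binomial variable with parameters $(2,1-\theta)$. Then
$$F_i^\top P_i^{t-1}F_i=\epsilon\,\mathbb E\big[\beta_i^{t+X_i}\nu_{t+X_i}\big].$$
Thus an excursion of length $T\ge1$ contributes to $\mathcal N_i$, with the same ends and with length $t$, the fraction
$$\Pi_T(i,t)=\epsilon\beta_i^T\,\mathbb P\{X_i=T-t\},\qquad1\le t\le T,$$
of its weight. Write $|\Pi_T|$ for the total over $i$ and $t$. We claim that $|\Pi_T|\le1+O(\epsilon)$, that $|\Pi_T|\ge1-O(\epsilon)$ when $T\le2^J$, and that
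$$\sum_{i,t}\Pi_T(i,t)\Big[1-\frac tT+\min\{1,2^i/t\}+\frac t{2^{i+L}}\Big]=O(\epsilon).\tag{12}$$

There are three ranges of $i$.

- If $2^i>T$, only $X_i=0$ contributes. These windows have total mass at most $\epsilon(J+1)\theta^2\le\epsilon$, and the bracket is $O(1)$.
- At most two windows have $T/4<2^i\le T$. Their mass is at most $2\epsilon$, and the bracket is again $O(1)$.
- If $2^i\le T/4$, then $X_i\le T/2$. The window has mass exactly $\epsilon e^{-y_i}$, where $y_i=T2^{-i-L}$. The bracket is at most $2^{i+2}/T+y_i$.

In the third range, $\sum_i2^i/T$ and $\sum_iy_ie^{-y_i}$ are $O(1)$. This proves (12). Also, $\sum_ie^{-y_i}$ is within $O(1)$ of the number of indices with $T2^{-L}\le2^i\le T/4$. That number is at most $L$, and equals $L-O(1)$ when $T\le2^J$. This proves the claims on $|\Pi_T|$.

*Step 3: assembly.* Apply Lemma 2 to each $\mathcal N_i$ with $t_0=2^i$, and join the results in parallel. By (3), (6) and (12), the admittance form of the union is
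$$\sum_{\gamma:\,T\ge1}\omega(\gamma)e_T|\Pi_T|+O(\epsilon)f^\top Y(s)f.$$
Add the original edges between terminals, which account for $T=0$.

If $T>2^J$, then $w^T\le\epsilon$, so $e_T=(1+O(\epsilon))(f_a^2+f_b^2)/2$. Let $g_a$ be the sum of $\omega(\gamma)(1-|\Pi_T|)_+$ over such excursions from $a$. Unless all $g_a$ vanish, add one hidden node joined to each terminal $a$ with weight $g_a$. With a sufficiently heavy loop at this node, its admittance form is within a factor $1\pm\epsilon$ of $\sum_ag_af_a^2$. The total is now $(1+O(\epsilon))f^\top Y(s)f$.

The terminal degrees are at most $1+O(\epsilon)$ times the original ones. Divide all weights by this factor, and restore the terminal degrees with loops. Lemma 2 and (11) give the bound on the number of nodes.

Finally, every Laplacian $\Delta$ on $n'$ nodes has a Laplacian approximation $(1-\epsilon)\Delta\preceq\Delta'\preceq\Delta$ with $O(n'/\epsilon^2)$ edges [18]. Apply this, and restore all degrees with loops. By (1), the admittance changes by a factor $1\pm\epsilon$. ∎

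We now return to the full network. Let $H_k$ be the $\mathcal R\times\mathcal R$ block of $D^{1/2}A^kD^{-1/2}$. The sequence $x^\top H_kx$ is a *collocated response*, obtained by actuating and measuring along the same vector $x$. Its size is
$$\mathcal H(x)=\Big(\sum_{k<k_f}(x^\top H_kx)^2\Big)^{1/2}.$$

**Theorem 3.** *Suppose all self-weights $A_{ii}$ are at least $1/2$, and let $0<\delta\le1/2$. The hidden set can be replaced by at most $q\,(\rho\log(qk_f))^{\delta^{-O(1)}}$ nodes so that the following hold.*

1. *The new network is undirected, with self-weights at least $1/2$. The degrees in $\mathcal R$ and all edges meeting $\mathcal R\setminus\mathcal C$ are unchanged.*
2. *For all $x$ and $1\le k\le k_f$,*
$$|x^\top(H'_k-H_k)x|\le\frac\delta k\sum_{l<k}x^\top H_lx.$$
3. *For all source and target sets in $\mathcal R$, and all $\alpha$ supported on $\mathcal T$,*
$$\Big(\sqrt{\alpha^\top W'(\mathcal T,k_f)\alpha}-\sqrt{\alpha^\top W(\mathcal T,k_f)\alpha}\Big)^2\le4\delta^2\,\mathcal H(D_{\mathcal R}^{-1/2}\alpha)\sum_{j\in\mathcal S}d_j\mathcal H(\mathbf e_j).$$

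*Proof of Item 1:* The matrix $G_0=2G-D$ is nonnegative and has the same degrees as $G$. Apply Theorem 2 to its hidden subnetwork to obtain $G_0'$, and put $G'=(D'+G_0')/2$. The accuracy $\epsilon$ is chosen below.

*Proof of Item 2:* Write $x^\top H_kx=\int(1-\lambda)^k\,d\sigma_1(\lambda)$, and define $\sigma_2$ likewise for $H'_k$. Both spectral measures lie on $[0,1]$. Put
$$\zeta_i(s)=\int\frac s{s+\lambda}\,d\sigma_i(\lambda),\qquad\Phi=\zeta_2-\zeta_1.$$
Let $\Delta_{\mathcal R}$ be the Laplacian of the edges of $G_0$ within $\mathcal R$. Taking a Schur complement gives
$$\zeta_1(s)=2s\,x^\top D_{\mathcal R}^{1/2}\big(2sD_{\mathcal R}+\Delta_{\mathcal R}+Y(2s)\big)^{-1}D_{\mathcal R}^{1/2}x.$$
The same formula with $Y'$ gives $\zeta_2$. Hence $|\Phi(s)|\le2\epsilon\zeta_1(s)$ for real $s\ge1/k_f$.

We use the two-constants theorem [19]. If a bounded domain $\Omega$ contains a segment $I$ and a compact set $E$, there is $c>0$ such that every bounded analytic function satisfies $\sup_E|\Phi|\le(\sup_I|\Phi|)^c(\sup_\Omega|\Phi|)^{1-c}$.

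Fix $s_0\ge1/k_f$. On the domain $s_0/2<|s|<3s_0$, $|\arg s|<3\pi/4$, we have $|\Phi|\lesssim\zeta_1(s_0)$. On $[s_0,2s_0]$ we have $|\Phi|\lesssim\epsilon\zeta_1(s_0)$. By scale invariance, for an absolute $c>0$,
$$|\Phi(s)|\lesssim\epsilon^c\zeta_1(|s|)\qquad(|s|\ge1/k_f,\ |\arg s|\le2\pi/3).$$
The same theorem gives $|\Phi|\lesssim\epsilon^c\zeta_1(1)$, with a possibly smaller $c$, on any fixed compact set disjoint from $[-1,0]$.

For a contour enclosing $[-1,0]$,
$$x^\top(H'_k-H_k)x=\frac1{2\pi\mathrm i}\oint(1+s)^k\Phi(s)\frac{ds}s.$$
For $k\ge2$, form the contour from three parts:

- the arc $|s|=1/k$, $|\arg s|\le2\pi/3$, where $|1+s|^k\le e$;
- the segments $\arg s=\pm2\pi/3$, $1/k\le|s|\le1/2$, where $|1+s|^k\le e^{-k|s|/4}$;
- the arc of $|1+s|=\sqrt3/2$ that joins their outer ends and passes to the left of $-1$.

For $k=1$, use the contour for $k=2$. Since $\zeta_1(t)\le\max\{1,kt\}\zeta_1(1/k)$, the integral is $O(\epsilon^c)\zeta_1(1/k)$. Finally,
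$$\frac1{1+k\lambda}\le\frac1k\sum_{l<k}(1-\lambda)^l\qquad(0\le\lambda\le1).$$
Choosing $\epsilon=\delta^{O(1)}$ proves Item 2 and the size bound.

*Proof of Item 3:* Put $x=D_{\mathcal R}^{-1/2}\alpha$ and $M_k=k^{-1}\sum_{l<k}H_l$. Then
$$\alpha^\top W(\mathcal T,k_f)\alpha=\sum_{j\in\mathcal S}d_j\sum_{k<k_f}(x^\top H_k\mathbf e_j)^2.$$
We have $H_0'=H_0$, and Item 2 implies
$$(x^\top(H'_k-H_k)\mathbf e_j)^2\le\delta^2(x^\top M_kx)(\mathbf e_j^\top M_k\mathbf e_j).$$
Hardy's inequality bounds the $\ell^2$ norm of $(x^\top M_kx)_{1\le k\le k_f}$ by $2\mathcal H(x)$. Cauchy–Schwarz and the triangle inequality finish the proof. ∎

*Remark:* The quantity $\alpha^\top W\alpha$ is the reciprocal of the projection-manipulation energy of [1]. For one source that is also the target, Item 3 is a relative error bound. For a distant target, the error is small compared with the collocated responses, but need not be small compared with the Gramian entry itself.

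The last theorem shows that the density must appear in Theorem 2, with an exponent that grows as the error shrinks.

**Theorem 4.** *There are a constant $c>0$ and arbitrarily small $\epsilon$ with the following property. For all $q\ge\rho\ge\epsilon^{-4}$ and all $k_f$, some subnetwork with at most $q$ terminals and density at most $\rho$ has no $\epsilon$-replacement with fewer than*
$$q\,\rho^{\,c/(\epsilon\log^6(1/\epsilon))}$$
*hidden nodes.*

*Proof. Step 1: a code.* We use the locally testable codes of [15, Theorem 1.1], with their vertex test. For arbitrarily large $r$, these give a binary linear code $\mathcal X_0$ and coordinate sets $I_1,\dots,I_r$ with the following properties.

- Each $I_i$ has size at most a constant $\kappa$. Each coordinate lies in between one and four of the sets.
- The dimension and the minimum distance are $\Omega(r)$.
- A word at Hamming distance $e$ from $\mathcal X_0$ fails to agree with any codeword on $I_i$, for $\Omega(e)$ indices $i$.

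Let $m=\lfloor(\log\rho)/(4\kappa)\rfloor$. Let $\mathcal X$ be the additive group of matrices with $m$ columns, each in $\mathcal X_0$. The *view* $x_i$ of $x\in\mathcal X$ consists of its rows in $I_i$. Distinct elements differ in $\Omega(r)$ views.

We need a decoding property. Choose one valid view for each $i$, and suppose $e$ pairs of them conflict on a common row. Then some $x\in\mathcal X$ matches all but $O(e)$ of the views.

To prove this, form a matrix $z$ by taking each row from some view containing it. It matches all but $2e$ views. So for each $\beta\in\mathbb F_2^m$, the word $z\beta$ is within distance $O(e)$ of a codeword $x(\beta)$. We may assume that $e/r$ is below a small constant. The minimum distance then forces $x(\beta+\beta')=x(\beta)+x(\beta')$, so $x(\beta)=x\beta$ for some $x\in\mathcal X$. Each nonzero row of $z-x$ gives an error for half of the vectors $\beta$. Hence there are only $O(e)$ such rows.

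*Step 2: the subnetwork.* By [20], $\mathcal X$ has a Cayley graph with constant spectral gap and $M=O(mr)$ generators $\chi_1,\dots,\chi_M$. Take $M$ even, and fix a cubic expander on $\{1,\dots,M\}$. Join $(j,x)$ to $(j,x+\chi_j)$, and to $(j',x)$ for the three neighbors $j'$ of $j$.

This is a replacement product, so it has constant edge expansion [21]. Let $\Gamma$ consist of $\lfloor q/\rho\rfloor$ disjoint copies, with $N$ vertices in all. From now on, the *position* $j$ also records the copy. The four neighbors of a vertex have distinct positions, which we denote by $j'\sim j$.

The hidden nodes are the vertices of $\Gamma$, and its edges have weight $1/4$. For $u=(j,x)$, put $\ell_i(u)=(j,x_i)$. Join $u$ to the terminal $(i,\ell_i(u))$ with weight $1/r$, for each $i$.

For large $r$ and $\rho\ge r^4$, each copy has at most $rM2^{\kappa m}\le\rho$ terminals. So there are at most $q$ terminals, and the density is at most $\rho$. Also $N\ge q\rho^{\Omega(r)}$.

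Choose $\epsilon$ so that $\eta=r\epsilon\log^6(1/\epsilon)$ is a small constant. Then $\rho\ge\epsilon^{-4}\ge r^4$. We show that every $\epsilon$-replacement has at least $N/4$ hidden nodes. Below, $o(1)$ tends to zero with $\eta$, uniformly in all other parameters.

*Step 3: short excursions.* Let $E_T=D_{\mathcal C}^{-1/2}(\nu'_T-\nu_T)D_{\mathcal C}^{-1/2}$. Then $\|E_T\|\le2$, and (2) gives $\|\sum_Tw^TE_T\|\lesssim\epsilon$ for $0\le w\le1/2$. Truncate the series at degree $\lceil\log(1/\epsilon)\rceil$. Markov's inequality for derivatives of polynomials gives
$$\|E_T\|\lesssim\epsilon\log^6(1/\epsilon)=\eta/r\qquad(T\le3).$$

Let $(P',F')$ belong to the replacement. Put $R=2P'$, and let $\Psi_i$ be $r\sqrt{2/N}$ times the block of $F'$ for the terminals $(i,\cdot)$. Let $u_0,u_1,u_2$ be a simple random walk on $\Gamma$ with a uniform start. Terminal $(i,\ell)$ has degree $(N/r)\,\mathbb P\{\ell_i(u_0)=\ell\}$. Consequently, for $t=0,1,2$,
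$$\langle\Psi_i\phi,R^t\Psi_{i'}\phi'\rangle=\mathbb E\langle\phi(\ell_i(u_0)),\phi'(\ell_{i'}(u_t))\rangle+O(\eta).\tag{13}$$
This holds for all vector-valued $\phi,\phi'$ of pointwise norm $O(1)$. To see this, apply the norm bound to each coordinate and use Cauchy–Schwarz.

Put $\xi=\Psi_1\mathbf 1$. Constant test functions give $\|\xi\|=1+o(1)$ and $\|\Psi_i\mathbf 1-\xi\|=o(1)$. For a hidden node $v$ of the replacement, let $S_v$ and $S_v^*$ be the sum and the maximum of row $v$ of $\Psi_i$. Let $\hat\ell_i(v)$ index a maximal entry. Nonnegativity, and (13) with $\phi(\ell)=\phi'(\ell)=\mathbf e_\ell$, give
$$\sum_v(S_v-S_v^*)^2\le\sum_v\Big(S_v^2-\sum_\ell\Psi_i(v,\ell)^2\Big)=O(\eta).$$
So $\Psi_i\phi$ is within $o(1)$ in norm of $v\mapsto\xi_v\phi(\hat\ell_i(v))$. Since $\|R\|\le2$,
$$\sum_{v,v'}\xi_v(R^t)_{vv'}\xi_{v'}\langle\phi(\hat\ell_i(v)),\phi'(\hat\ell_{i'}(v'))\rangle=\mathbb E\langle\phi(\ell_i(u_0)),\phi'(\ell_{i'}(u_t))\rangle+o(1).\tag{14}$$

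*Step 4: decoding the replacement.* Define $\pi(v)=\xi_v^2$ and $\mu(v,v')=\xi_vR_{vv'}\xi_{v'}$. By (14), $\|R\xi-\xi\|=o(1)$. Thus $\mu$ is symmetric, and its marginals are within $o(1)$ of $\pi$ in $\ell^1$. We apply (14) three more times.

First take $t=0$, with unit vectors that record the position and the rows in $I_i\cap I_{i'}$. This shows that $\hat\ell_i(v)$ and $\hat\ell_{i'}(v)$ are consistent outside $\pi$-mass $o(1)$. Only $O(r)$ pairs of views overlap. Let $j(v)$ be the position in $\hat\ell_1(v)$, and decode $x(v)$ by Step 1. Then $u(v)=(j(v),x(v))$ satisfies
$$\sum_v\pi(v)\,\#\{i:\hat\ell_i(v)\ne\ell_i(u(v))\}=o(r).$$

Next take $t=1$ and $i'=i$. Let $\phi'(\ell)=\mathbf e_\ell$, and let $\phi(\ell)$ indicate the four values that can follow $\ell$ along an edge of $\Gamma$. Outside $\mu$-mass $o(1)$, the value $\hat\ell_i(v')$ is one of those that can follow $\hat\ell_i(v)$. Average over $i$, and recall that distinct elements of $\mathcal X$ differ in $\Omega(r)$ views. It follows that $u(v)$ and $u(v')$ are adjacent outside $\mu$-mass $o(1)$.

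Last, expand the following square and apply (14) with $t=0,1,2$:
$$\sum_v\Big\|\sum_{v'}R_{vv'}\xi_{v'}\mathbf e_{j(v')}-\frac{\xi_v}4\sum_{j'\sim j(v)}\mathbf e_{j'}\Big\|^2=o(1).$$
Here we used that the corresponding expression on $\Gamma$ vanishes. By Cauchy–Schwarz,
$$\sum_v\sum_{j'\sim j(v)}\big|\mu(v,\{v':j(v')=j'\})-\pi(v)/4\big|=o(1).$$

Let $\bar\pi$ and $\bar\mu$ be the images of $\pi$ and $\mu$ under $u(\cdot)$. The last two conclusions give $\sum_{u\sim u'}|\bar\mu(u,u')-\bar\pi(u)/4|=o(1)$. Since $\bar\mu$ is symmetric,
$$\sum_{u\sim u'}|\bar\pi(u)-\bar\pi(u')|=o(1).$$

Consider the copies in which $\bar\pi$ vanishes on at least half the vertices. Edge expansion, applied to the level sets of $\bar\pi$, shows that they carry mass $o(1)$. Applying (14) to their indicator shows that they form an $o(1)$ fraction of all copies. For small $\eta$, the image of $u(\cdot)$ therefore has at least $N/4$ elements. ∎

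*Remark:* In this construction the range of $F$ is invariant under $P$. So an exact symmetric model with at most $q$ hidden states exists if signed weights are allowed. The exponents in Theorems 2 and 4 do not match, and the true growth between roughly $\epsilon^{-1}$ and $\epsilon^{-3}$ remains open.

## 5 Example

Consider a planar grid with $n$ nodes and arbitrary positive edge weights, and choose any $q$ nodes as terminals. Then $\rho\le3$. For fixed accuracy and a horizon polynomial in $n$, Theorem 2 gives a replacement with $q\,\mathrm{polylog}(n)$ nodes and edges. This holds however unevenly the weights or the terminals are distributed.

The factor $q$ is necessary even for forests. Give each terminal one private hidden neighbor, joined with unit weight. Then $Y(s)=\frac{s}{1+s}I$, while Kron reduction returns $Y(0)=0$. For $\epsilon<1/3$, every $\epsilon$-replacement satisfies
$$Y'(\infty)-Y'(1)\succeq\tfrac12(1-3\epsilon)I.$$
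The rank of this difference is at most the number of hidden nodes, so at least $q$ are needed. At fixed accuracy, the planar bound is therefore optimal up to its polylogarithmic factor.

## References

[1] S. Roy and M. Xue, Controllability-Gramian submatrices for a network consensus model, arXiv:1903.09125, 2019.

[2] F. Dörfler and F. Bullo, Kron reduction of graphs with applications to electrical networks, *IEEE Trans. Circuits Syst. I* 60, 2013.

[3] D. Durfee, Y. Gao, G. Goranci and R. Peng, Fully dynamic spectral vertex sparsifiers and applications, *STOC*, 2019.

[4] X. Cheng and J. M. A. Scherpen, Model reduction methods for complex network systems, *Annu. Rev. Control Robot. Auton. Syst.* 4, 2021.

[5] Y. Xu et al., FlexRC: a flexible multi-point model order reduction method for many-port RC networks, arXiv:2607.05934, 2026.

[6] N. Leiter and D. Zelazo, Interface-preserving $H_\infty$ model reduction of network systems, arXiv:2611.12583, 2026.

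[7] M. Aznagulov, How many states does an exact relaxation model need?, arXiv:2611.27406, 2026.

[8] Y. Chen and Z. Tan, Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs, arXiv:2407.10852, 2024.

[9] H.-C. Chang, R. Krauthgamer and Z. Tan, Almost-linear $\epsilon$-emulators for planar graphs, *STOC*, 2022.

[10] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[11] Yu. M. Shtarkov, Universal sequential coding of single messages, *Probl. Inf. Transm.* 23, 1987.

[12] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* 4, 1989.

[13] D. A. Spielman and N. Srivastava, Graph sparsification by effective resistances, *SIAM J. Comput.* 40, 2011.

[14] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM* 41, 1994.

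[15] I. Dinur, S. Evra, R. Livne, A. Lubotzky and S. Mozes, Locally testable codes with constant rate, distance, and locality, *STOC*, 2022; arXiv:2111.04808.

[16] A. Thomason, An extremal function for contractions of graphs, *Math. Proc. Cambridge Philos. Soc.* 95, 1984.

[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12, 2012.

[18] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41, 2012.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[20] N. Alon and Y. Roichman, Random Cayley graphs and expanders, *Random Structures Algorithms* 5, 1994.

[21] O. Reingold, S. Vadhan and A. Wigderson, Entropy waves, the zig-zag graph product, and new constant-degree expanders, *Ann. of Math.* 155, 2002.
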